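\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{url}
\usepackage{cite}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ee}{\mathbf{e}}

\begin{document}

\title{Difference Systems of Sets over a Fixed Alphabet with Error Term Below the Square Root}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Difference systems of sets (DSSes) are patterns of markers that add error-tolerant frame synchronization to a block code. Tsunoda and Fujiwara showed by a random construction that, for a fixed alphabet size $q$ and a fixed relative index $\delta\in(0,1-1/q)$, the least redundancy of a DSS of length $n$ exceeds Levenshtein's lower bound by $o(n)$. Their argument can be tuned to give $O(\sqrt{n\log n})$. We reduce this excess to $O(n^{1/3}\log^4 n)$ for all sufficiently large $n$ and construct such DSSes deterministically in linear time. We also prove that, for fixed $q$ and $\delta_0<1-1/q$ and all large $n$, Levenshtein's bound is tight up to a factor $1+O(\rho^{-2/3}\log^4(2\rho))$, uniformly over all indices $1\le\rho\le\delta_0 n$.
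\end{abstract}

\section{Introduction}\label{sec:intro}

A receiver that reads an unbroken stream of symbols has to find out where the codewords begin before it can decode any of them. This task, known as frame synchronization, becomes harder when the channel also substitutes symbols, because a misaligned window may then resemble a corrupted codeword.

The relevant measure for a block code of length $n$ is its \textit{comma-free index}, the least Hamming distance between a codeword and a window of length $n$ that straddles two consecutive codewords. If this index is at least $\rho$, correct alignment can be recognized despite $\lfloor\frac{\rho-1}{2}\rfloor$ substitutions per window. We refer to \cite{Lev04,FT13} for background.

Levenshtein \cite{Lev71} introduced difference systems of sets (DSSes) to guarantee a large comma-free index independently of the transmitted data. A $q$-ary DSS$(n,r,\rho)$ prescribes the symbols in $r$ of the $n$ positions of a frame so that these markers alone force comma-free index at least $\rho$. The other $n-r$ positions can hold any error-correcting code. The number $r$ is the \textit{redundancy}, and its least possible value for given $q$, $n$, and $\rho$ is denoted by $r_q(n,\rho)$. Counting pairs of distinct markers gives the following bound.

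\begin{theorem}[Levenshtein \cite{Lev71}]\label{thm:lev}
Every $q$-ary DSS$(n,r,\rho)$ with $q\ge2$ satisfies
\[
r\ge L_q(n,\rho):=\sqrt{\frac{q\rho(n-1)}{q-1}}.
\]
\end{theorem}

Levenshtein proved that this bound is asymptotically tight when $q=2$ and $\rho=o(n)$. Many optimal or nearly optimal DSSes have since been obtained for special lengths and rates from finite geometry, cyclotomy, sequences with ideal correlation, and product constructions; see, for example, \cite{FMT06,MT08,ZT10,FT13,WS20}. For arbitrary lengths and a constant \textit{relative index} $\rho/n$, the leading term was determined by Tsunoda and Fujiwara.

\begin{theorem}[Tsunoda and Fujiwara \cite{TF}]\label{thm:tf}
Fix $q\ge2$ and $p\in(0,1)$. For all large $n$, there is a $q$-ary DSS$(n,\lfloor np\rfloor,\rho)$ with $\rho=n(1-\frac1q)p^2-o(n)$. For fixed $\delta\in(0,1-\frac1q)$, one has
\[
r_q(n,\lceil n\delta\rceil)=n\sqrt{\frac{q\delta}{q-1}}+o(n).
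\]
\end{theorem}

Their proof shuffles the markers at random and applies McDiarmid's inequality to each shift. As written it loses $O(n^{2/3})$, and a smaller choice of the deviation reduces the loss to $O(\sqrt{n\log n})$. We know of no better estimate in the literature that holds for all large lengths.

The order $\sqrt n$ is a natural obstacle here, since it is the scale on which a single correlation of a random sequence fluctuates. It also appears in recent work on the two-sided problem for binary sequences. Kasugai \cite{Kas} proved that at every length all nontrivial aperiodic autocorrelations can be made $O(\sqrt n)$ in absolute value, and the unbounded merit factors of \cite{OAI} give $o(\sqrt n)$ in the root-mean-square sense.

Our main result is that DSSes pass this scale by a power of $n$, at every large length and throughout the range of Theorem~\ref{thm:tf}. No randomness is needed.

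\begin{theorem}\label{thm:main}
Fix an integer $q\ge2$ and $\varepsilon\in(0,\frac12)$. There are constants $C$ and $n_0$ such that for all integers $n\ge n_0$ and $r\in[\varepsilon n,(1-\varepsilon)n]$, there exists a $q$-ary DSS$(n,r,\rho)$ with
\[
\rho\ge\left(1-\frac1q\right)\frac{r^2}{n}-Cn^{1/3}\log^4 n.
\]
It can be computed deterministically from $n$ and $r$ by $O(n)$ operations on words of $O(\log n)$ bits. In particular, for fixed $\delta\in(0,1-\frac1q)$,
\[
r_q(n,\lceil n\delta\rceil)=n\sqrt{\frac{q\delta}{q-1}}+O(n^{1/3}\log^4 n).
\]
\end{theorem}

Taking $r=\lfloor np\rfloor$ shows that both error terms in Theorem~\ref{thm:tf} can be replaced by $O(n^{1/3}\log^4n)$. The existence statement extends to vanishing relative index, with a relative error that depends on $\rho$ and not on $n$.

\begin{theorem}\label{thm:uniform}
Fix an integer $q\ge2$ and $\delta_0\in(0,1-\frac1q)$. There are constants $C$ and $n_0$ such that for all integers $n\ge n_0$ and $1\le\rho\le\delta_0n$,
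\[
1\le\frac{r_q(n,\rho)}{L_q(n,\rho)}\le 1+C\,\frac{\log^4(2\rho)}{\rho^{2/3}}.
\]
\end{theorem}

Within this range, the excess over Levenshtein's bound is therefore $o(\sqrt n)$ whenever $\rho\to\infty$, however slowly. For bounded $\rho$, the theorem gives only the order of magnitude of $r_q(n,\rho)$. For the related problem in which all differences of a single subset of $\Z_n$ are counted, Li, Li, and Luo \cite{LLL} recently showed that the counting bound is tight up to a factor $1+O(\exp(-c\sqrt{\log n}))$ for every multiplicity.

The proofs exploit the fact that a DSS needs only a lower bound at each shift. We repeat a marker pattern of period $N\approx n^{2/3}$ derived from a maximal-length sequence. At most shifts the complete periods are almost perfectly balanced, and the incomplete ones cost about $\sqrt N$. At the remaining shifts, which form a fraction of order $1/N$, the free positions of the pattern line up with each other. More markers than usual then meet other markers, and a simple relabeling makes enough of these pairs disagree. The surplus at these shifts costs about $n/N$ at the others, and the two costs balance at $n^{1/3}$. To reach a prescribed rate, we thin out each symbol using its own prime base. This works because a DSS never compares a symbol with itself.

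The individual ingredients are classical. Applying a multiplicative character to a maximal-length sequence underlies Ipatov's perfect ternary sequences \cite{Ipa}, from which Wang and Su \cite{WS20} obtained DSSes of special lengths. The relabeling uses power residue sequences \cite{Sid} and is in the spirit of the product constructions in \cite{FT13}. Thinning in coprime bases is the idea behind Halton's point sets \cite{Hal}. Our contribution is their combination and its one-sided analysis at arbitrary lengths and rates.

Section~\ref{sec:pre} collects definitions and three elementary tools. Section~\ref{sec:proof} gives the construction and proves both theorems, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Preliminaries}\label{sec:pre}

We first express the index of a DSS in terms of integer shifts and then record the distribution properties that we need. Throughout, $I_M=\{0,1,\dots,M-1\}$, and $\log$ is the logarithm to base $2$.

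\subsection{Difference Systems of Sets}\label{subsec:dss}

Let $Q_i$, $i\in\Z_q$, be pairwise disjoint subsets of $\Z_n$, and let $r=\sum_i|Q_i|$. For $1\le t\le n-1$, let $Y_t$ be the number of ordered pairs $(a,b)$ with $a-b\equiv t\pmod n$ whose entries lie in two different sets of the family. The family is a \textit{$q$-ary DSS$(n,r,\rho)$} if $Y_t\ge\rho$ for all such $t$. In the application, $Q_i$ is the set of positions that carry the marker $i$.

We represent $\Z_n$ by $I_n$ and define
\[
C_t=\sum_{i\ne j}\bigl|\{k\in I_{n-t}\mid k\in Q_i,\ k+t\in Q_j\}\bigr|.
\]
A difference congruent to $t$ equals either $t$ or $t-n$ as an integer, so
\begin{equation}\label{eq:split}
Y_t=C_t+C_{n-t}=Y_{n-t}.
\end{equation}
Adding an unused position to one of the sets does not decrease any $C_t$ or $Y_t$. Deleting a position decreases each of them by at most $2$.

\subsection{Periodic Sequences and Residue Classes}\label{subsec:tools}

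Let $P$ be a prime and $d\ge2$. Put
\begin{gather*}
N=P^d-1,\qquad m=\frac{N}{P-1},\\
H=\sqrt{N+1}\,(1+\log N).
\end{gather*}
For a primitive element $\gamma$ of $\F_{P^d}$, the sequence $s_k=\Tr(\gamma^k)$, where $\Tr$ is the trace to $\F_P$, is a \textit{maximal-length sequence} of period $N$. Note that $\gamma^t\in\F_P$ if and only if $m\mid t$, and that in this case $s_{k+t}=\gamma^ts_k$ for all $k$.

The next estimate follows from the usual completion of character sums; compare \cite{Sar} and \cite[Ch.~8]{LN}.

\begin{proposition}\label{prop:mseq}
Let $A$ be a finite arithmetic progression of integers whose common difference is coprime to $N$, and let $a,b\in\F_P$.
\begin{enumerate}
\item[(i)] The number of $k\in A$ with $s_k=a$ differs from $|A|/P$ by at most $|A|/N+H$.
\item[(ii)] If $m\nmid t$, the number of $k\in A$ with $(s_k,s_{k+t})=(a,b)$ differs from $|A|/P^2$ by at most $|A|/N+H$.
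\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Write $\ee(y)=\exp(2\pi\sqrt{-1}\,y)$ and $\psi(z)=\ee(\Tr(z)/P)$. Let $A=\{k_0+Dj\mid j\in I_M\}$. For $c\in\F_{P^d}^*$, consider the $N$-periodic function $f(j)=\psi(c\gamma^{k_0+Dj})$ and its Fourier coefficients
\[
\hat f(h)=\sum_{j\in I_N}f(j)\,\ee(-hj/N).
\]
Since $\gamma^D$ is primitive, $\hat f(0)=-1$. For $1\le h\le N-1$, the coefficient $\hat f(h)$ is a Gauss sum of two nontrivial characters and has absolute value $\sqrt{N+1}$ \cite[Thm.~5.11]{LN}. For these $h$ we also have
\[
\Bigl|\sum_{j\in I_M}\ee(hj/N)\Bigr|\le\frac{1}{\sin(\pi h/N)}\le\frac{N}{2\min\{h,N-h\}}.
\]
Fourier inversion therefore gives
\begin{equation}\label{eq:char}
\Bigl|\sum_{k\in A}\psi(c\gamma^k)\Bigr|\le\frac{|A|}{N}+H.
\end{equation}
The indicator of $(s_k,s_{k+t})=(a,b)$ equals
\[
\frac1{P^2}\sum_{y,z\in\F_P}\ee\Bigl(-\frac{ya+zb}{P}\Bigr)\,\psi\bigl((y+z\gamma^t)\gamma^k\bigr).
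\]
If $m\nmid t$, then $y+z\gamma^t\ne0$ unless $y=z=0$. Summing over $A$ and using \eqref{eq:char} proves (ii). The same expansion with the single variable $y$ proves (i).
\end{IEEEproof}

For each prime $\ell\equiv1\pmod q$, let $\lambda_\ell\colon\F_\ell^*\to\Z_q$ be the discrete logarithm to the least primitive root, reduced modulo $q$. It is a homomorphism that takes each value $(\ell-1)/q$ times. We set $\lambda_\ell(0)=0$ and also regard $\lambda_\ell$ as an $\ell$-periodic function on $\Z$.

\begin{proposition}\label{prop:cyc}
Let $\ell,\ell'\equiv1\pmod q$ be primes, $t\in\Z$, and $w\in\Z_q$. Suppose that $\ell\ne\ell'$ or $\ell\nmid t$. Among any $M$ consecutive integers $k$, at most $(\frac1q+\frac2\ell)M+\ell\ell'$ satisfy
\[
\lambda_{\ell'}(k+t)-\lambda_\ell(k)=w.
\]
\end{proposition}
\begin{IEEEproof}
The set of solutions is invariant under translation by $\ell\ell'$, so it suffices to bound its density by $\frac1q+\frac2\ell$. If $\ell\ne\ell'$, each residue of $k$ modulo $\ell'$ admits at most $\frac{\ell-1}{q}+1$ residues modulo $\ell$. If $\ell=\ell'$ and $\ell\nmid t$, then for $k\in\F_\ell\setminus\{0,-t\}$ the equation reads $\lambda_\ell(1+t/k)=w$. The map $k\mapsto1+t/k$ is injective, so there are at most $\frac{\ell-1}{q}+2$ solutions modulo $\ell$.
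\end{IEEEproof}

Our last tool approximates a given density by a small number of residue classes.

\begin{proposition}\label{prop:thin}
Let $b\ge2$ be an integer, $\theta\in(0,1)$, and $\mu\ge2$. There is a disjoint union of at most $b(2+\log\mu)$ residue classes, each modulo a power of $b$, whose density lies in $[(1-\frac1\mu)\theta,\theta]$.
\end{proposition}
\begin{IEEEproof}
Let $e_0$ be the least integer with $b^{-e_0}\le\theta$, and let $e_1=e_0+\lceil\log_b\mu\rceil$. Truncating the base-$b$ expansion of $\theta$ gives $\theta'=\sum_{e=e_0}^{e_1}a_eb^{-e}$ with $a_e\in I_b$ and $0\le\theta-\theta'\le b^{-e_1}\le\theta/\mu$. For $e=e_0,\dots,e_1$ in turn, select $a_e$ classes modulo $b^e$ that avoid all earlier selections. This is possible because the uncovered set is a union of classes modulo $b^e$ and $\theta'<1$.
\end{IEEEproof}

\section{The Proofs of Theorems \ref{thm:main} and \ref{thm:uniform}}\label{sec:proof}

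Both theorems come from one construction, which we now describe. Fix $q\ge2$ and $p_0\in(0,1)$. All implied constants in this section depend only on $q$ and $p_0$.

Choose distinct odd primes $b_i$, $i\in\Z_q$, none of which divides $q$. By the Chinese remainder theorem and Dirichlet's theorem, there is a prime $P$ such that $1-\frac1P>p_0$ and
\[
P\equiv1\pmod q,\qquad P\equiv-1\pmod{b_i}\quad(i\in\Z_q).
\]
These primes are constants.

The input consists of a length $n$ and a real number $p\in(0,p_0]$. Define
\[
\mu=np^2,\qquad x=\lceil\log\mu\rceil,\qquad E=\mu^{1/3}x^4.
\]
We assume that $\mu$ exceeds a sufficiently large constant. Note that $n\ge\mu$.

\textit{The periodic pattern.} Let $d$ be the least odd positive integer for which $N=P^d-1\ge\mu^{2/3}x^{-4}$, and take $s_k$, $m$, and $H$ as in Section~\ref{subsec:tools}. Then $d\ge3$ and $N=\Theta(\mu^{2/3}x^{-4})$. Hence $N\le\mu$, $H=O(\mu^{1/3}/x)$, and
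\begin{equation}\label{eq:balance}
\frac{\mu}{N}+x^5H=O(E).
\end{equation}
As $d$ is odd, $N\equiv-2\pmod{b_i}$, so no $b_i$ divides $N$.

\textit{The relabeling.} Put
\[
u=\left\lceil\frac{6x}{\log x}\right\rceil,\qquad J=16Pu.
\]
Let $\ell_1,\dots,\ell_J$ be the $J$ smallest primes that exceed $x$, are congruent to $1$ modulo $q$, and do not divide $N$. At most $x/\log x$ primes larger than $x$ divide $N$, and $J=O(x/\log x)$. The number of primes up to $y$ that are congruent to $1$ modulo $q$ is $\Theta(y/\log y)$ for large $y$ \cite{Dav}, so every $\ell_\nu$ is $O(x)$. Because $\mu$ is large, every $\ell_\nu$ exceeds every $b_i$, and $2^J\le\mu$.

Partition $I_n$ into intervals $B_1,\dots,B_J$, called \textit{blocks}, of size at most $\lceil n/J\rceil\le2n/J$. Define $g\colon I_n\to\Z_q$ by
\[
g(k)=\lambda_{\ell_\nu}(k)\qquad\text{for }k\in B_\nu.
\]

\textit{The thinning.} Let $\theta=p/(1-\frac1P)$, so that $\theta<1$ and $\theta\le2p$. For each $i\in\Z_q$, let $S_i\subseteq\Z$ be the set given by Proposition~\ref{prop:thin} for $b_i$, $\theta$, and $\mu$. It consists of $O(x)$ disjoint residue classes and has density $\theta_i=\theta(1+O(1/\mu))$.

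Our family is
\begin{equation}\label{eq:Q}
Q_i=\{k\in I_n\cap S_i\mid s_k\ne0,\ \lambda_P(s_k)+g(k)=i\}
\end{equation}
for $i\in\Z_q$. These sets are pairwise disjoint because $k$ determines $\lambda_P(s_k)+g(k)$.

Call an integer $t$ \textit{bad} if $1\le t\le n/4$ and $t$ is divisible by at least $u$ of the primes $\ell_\nu$. Any product $D$ of $u$ of these primes satisfies
\begin{equation}\label{eq:D}
D\ge x^u\ge2^{6x}\ge\mu^6.
\end{equation}

\begin{proposition}\label{prop:core}
The sets \eqref{eq:Q} satisfy
\begin{equation}\label{eq:size}
\sum_{i\in\Z_q}|Q_i|=np\bigl(1+O(E/\mu)\bigr).
\end{equation}
Moreover, for every $t$ with $1\le t\le n-1$ that is not bad,
\begin{equation}\label{eq:core}
C_t\ge\left(1-\frac1q\right)p^2(n-t)-O(E).
\end{equation}
\end{proposition}
\begin{IEEEproof}
Fix $t\in I_n$. Cut $I_{n-t}$ into at most $2J$ intervals, on each of which $k$ stays in one block and $k+t$ stays in one block. If $\ell$ and $\ell'$ are the primes of these two blocks, possibly equal, split the interval further according to the residue of $k$ modulo $\ell\ell'$. We call the resulting progressions \textit{cells}. There are $O(Jx^2)=O(x^3)$ cells, and both $g(k)$ and $g(k+t)$ are constant on each.

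We first take $t=0$ and prove \eqref{eq:size}. For a cell $R$, the set $R\cap S_i$ is a disjoint union of $O(x)$ progressions with differences coprime to $N$, and it has $\theta_i|R|+O(x)$ elements. One of its elements $k$ belongs to $Q_i$ exactly when $s_k$ takes one of $(P-1)/q$ prescribed nonzero values. By Proposition~\ref{prop:mseq}(i) and $N\le\mu$,
\[
|Q_i\cap R|=\frac{p}{q}|R|+O\left(\frac{p|R|}{N}+xH\right).
\]
Summing over $i$ and $R$ gives $np+O(np/N+x^4H)$. This implies \eqref{eq:size} by \eqref{eq:balance}, since $np\ge\mu$.

Now let $t\ge1$. For a cell $R$ and $i\ne j$, put
\[
R_{ij}=\{k\in R\mid k\in S_i,\ k+t\in S_j\}.
\]
Choose one of the classes forming $S_i$ and one of those forming $S_j$, with moduli $b_i^e$ and $b_j^f$. Because $i\ne j$, the numbers $b_i^e$, $b_j^f$, and $\ell\ell'$ are pairwise coprime. The corresponding part of $R_{ij}$ is thus a progression, possibly empty, with $|R|b_i^{-e}b_j^{-f}+O(1)$ elements and difference $\ell\ell'b_i^eb_j^f$. This difference is coprime to $N$. There are $O(x^2)$ such parts, so
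\[
|R_{ij}|=\theta_i\theta_j|R|+O(x^2)=\theta^2|R|+O(\eta_R),
\]
where we define
\[
\eta_R=\frac{p^2|R|}{N}+x^2H.
\]
Applying Proposition~\ref{prop:mseq} to all parts of $R_{ij}$ also incurs a total error of $O(\eta_R)$. By \eqref{eq:balance},
\begin{equation}\label{eq:eta}
\sum_R\eta_R=O\left(\frac\mu N+x^5H\right)=O(E).
\end{equation}

\textit{Case 1: $m\nmid t$.} An element $k\in R$ satisfies $k\in Q_i$ and $k+t\in Q_j$ exactly when $k\in R_{ij}$ and $(s_k,s_{k+t})$ is one of $(P-1)^2/q^2$ prescribed pairs. By Proposition~\ref{prop:mseq}(ii), the number of such $k$ is
\[
\frac{(P-1)^2}{q^2P^2}\,\theta^2|R|+O(\eta_R)=\frac{p^2}{q^2}|R|+O(\eta_R).
\]
Summing over the $q(q-1)$ pairs $i\ne j$ and all cells gives \eqref{eq:core} by \eqref{eq:eta}.

\textit{Case 2: $m\mid t$.} Here $s_{k+t}=cs_k$ with $c=\gamma^t\in\F_P^*$. The function
\[
\Delta(k)=\lambda_P(c)+g(k+t)-g(k)
\]
is constant on each cell. Suppose that its value $\Delta$ on $R$ is nonzero. Let $i\in\Z_q$ and $j=i+\Delta$. Every $k\in R_{ij}$ with $s_k\ne0$ and $\lambda_P(s_k)=i-g(k)$ then satisfies both $k\in Q_i$ and $k+t\in Q_j$. By Proposition~\ref{prop:mseq}(i), the $q$ choices of $i$ together contribute
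\[
q\cdot\frac{P-1}{qP}\,\theta^2|R|+O(\eta_R)=\frac{p^2|R|}{1-1/P}+O(\eta_R)
\]
to $C_t$. If $Z$ denotes the number of $k\in I_{n-t}$ with $\Delta(k)=0$, we obtain
\begin{equation}\label{eq:surplus}
C_t\ge\frac{p^2\,(n-t-Z)}{1-1/P}-O(E).
\end{equation}

To bound $Z$, return to the at most $2J$ intervals from the start of the proof. Proposition~\ref{prop:cyc} applies to each of them unless $k$ and $k+t$ lie in the same block $B_\nu$ and $\ell_\nu\mid t$. If such an exception occurs, then $t<2n/J\le n/4$. Since $t$ is not bad, fewer than $u$ blocks are then involved, and the exceptional intervals have total size at most
\[
\frac{2un}{J}=\frac{n}{8P}\le\frac{n-t}{6P}.
\]
We may assume that $2/x\le1/(3P)$. Whether or not exceptions occur, it follows that
\begin{align*}
Z&\le\left(\frac1q+\frac2x+\frac1{6P}\right)(n-t)+O(Jx^2)\\
&\le\left(\frac1q+\frac1{2P}\right)(n-t)+O(x^3).
\end{align*}
As $q\ge2$, we have $1-\frac1q-\frac1{2P}\ge(1-\frac1q)(1-\frac1P)$. Hence
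\[
n-t-Z\ge\left(1-\frac1q\right)\left(1-\frac1P\right)(n-t)-O(x^3).
\]
Substituting this into \eqref{eq:surplus} proves \eqref{eq:core}.
\end{IEEEproof}

At constant rate there are no bad shifts, and only the number of markers needs adjusting. Algorithm~\ref{alg:dss} summarizes the procedure.

\begin{algorithm}[H]
\caption{Deterministic construction at constant rate}
\label{alg:dss}
\begin{algorithmic}[1]
\REQUIRE Integers $n\ge n_0$ and $r\in[\varepsilon n,(1-\varepsilon)n]$
\ENSURE A $q$-ary DSS of redundancy $r$ over $\Z_n$
\STATE For $p=r/n$, tabulate $s_0,\dots,s_{N-1}$, the function $g$, and the sets $S_i\cap I_n$
\STATE $Q_i\leftarrow\emptyset$ for all $i\in\Z_q$
\FORALL{$k\in I_n$ with $s_{k\bmod N}\ne0$}
\STATE $i\leftarrow\lambda_P(s_{k\bmod N})+g(k)$
\STATE Add $k$ to $Q_i$ if $k\in S_i$
\ENDFOR
\STATE Delete positions, or add unused positions to $Q_0$, until $\sum_i|Q_i|=r$
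\RETURN $\{Q_i\mid i\in\Z_q\}$
\end{algorithmic}
\end{algorithm}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Take $p_0=1-\varepsilon$ and $p=r/n$. Then $\varepsilon^2n\le\mu\le n$, so $E=O(n^{1/3}\log^4n)$. For large $n$ we have $\mu^6>n$, and \eqref{eq:D} shows that no shift is bad. By \eqref{eq:split} and \eqref{eq:core},
\[
Y_t\ge\left(1-\frac1q\right)\frac{r^2}{n}-O(E)\qquad(1\le t\le n-1).
\]
By \eqref{eq:size}, the final adjustment in Algorithm~\ref{alg:dss} changes $O(E)$ positions, so this estimate remains valid.

For the running time, note that $N=O(n^{2/3})$. We can factor $N$ by trial division and then search the $N+1$ monic polynomials of degree $d$ over $\F_P$ for one modulo which the indeterminate has multiplicative order $N$. Each test takes $(\log n)^{O(1)}$ operations by repeated squaring. This constructs $\F_{P^d}$ and $\gamma$, and then one period of $s_k$, in $N(\log n)^{O(1)}=o(n)$ operations. The primes $\ell_\nu$ and the tables of $\lambda_{\ell_\nu}$ take $(\log n)^{O(1)}$ operations. Since $\theta\ge\varepsilon$, the largest modulus $b^{e_1}$ in the proof of Proposition~\ref{prop:thin} is $O(n)$. Keeping a table of the covered residues modulo $b^e$ at stage $e$ therefore constructs each $S_i\cap I_n$ in $O(n)$ operations. The remaining steps take constant time per position.

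Finally, fix $\delta\in(0,1-\frac1q)$, put $\kappa=\sqrt{q\delta/(q-1)}$, and choose $\varepsilon<\min\{\kappa,1-\kappa\}$. If $C'$ is a sufficiently large constant, the choice $r=\lceil\kappa n+C'n^{1/3}\log^4n\rceil$ gives index at least $\lceil n\delta\rceil$ for large $n$. Theorem~\ref{thm:lev} supplies the lower bound $\kappa n-O(1)$.
\end{IEEEproof}

When $\rho$ is much smaller than $n$, bad shifts may exist. We cover them with dilated copies of the two progressions that Levenshtein \cite{Lev71} used for index one. A similar repair of exceptional differences is made in \cite{LLL}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:uniform}]
The lower bound is Theorem~\ref{thm:lev}. For the upper bound, fix $p_0<1$ with $(1-\frac1q)p_0^2>\delta_0$. Let $c_1>0$ be an admissible implied constant in \eqref{eq:core}. Suppose first that $\rho\ge\rho_0$, where $\rho_0$ is a sufficiently large constant integer. Define $\mu$ and $p$ by
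\[
\left(1-\frac1q\right)\mu=\rho+4c_1\rho^{1/3}\log^4\rho,\qquad p=\sqrt{\mu/n}.
\]
For large $\rho_0$ we have $p\le p_0$, $\rho\le\mu\le3\rho$, and $E\le2\rho^{1/3}\log^4\rho$. If neither $t$ nor $n-t$ is bad, the sets \eqref{eq:Q} therefore satisfy
\[
Y_t\ge\left(1-\frac1q\right)\mu-2c_1E\ge\rho.
\]
Since $Y_t=Y_{n-t}$, it remains to add $\rho$ representations of every bad $t$.

Each bad $t$ is a multiple of some product $D\le n/4$ of $u$ distinct primes $\ell_\nu$. There are at most $2^J\le\mu$ such products. For each of them, put $a=\lceil\sqrt{n/(4D)}\,\rceil$. Since $n/(4D)\ge1$, \eqref{eq:D} gives
\[
a<\sqrt{n/D}\le\sqrt n\,\mu^{-3},
\]
and in particular $n/4\le a^2D<n$. The sets
\[
U=\{0,D,\dots,(a-1)D\},\quad V=\{aD,2aD,\dots,a^2D\}
\]
are thus disjoint subsets of $I_n$. Their difference set $V-U=\{D,2D,\dots,a^2D\}$ contains every bad multiple of $D$.

We perform the following step $\rho$ times for each $D$. Let $W$ be the set of positions currently in use, choose $z\in\Z_n$ such that $(U\cup V)+z$ avoids $W$ modulo $n$, and add $U+z$ to $Q_0$ and $V+z$ to $Q_1$. All steps together add at most
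\[
\rho\cdot\mu\cdot2\sqrt n\,\mu^{-3}\le2\sqrt n/\mu
\]
positions. By \eqref{eq:size} and $np=\sqrt{n\mu}$, we have $|W|\le3\sqrt{n\mu}$ at every step. The number of forbidden values of $z$ is then at most $2a|W|\le6n\mu^{-5/2}<n$, so each step is possible.

Each step gives a new representation of every bad multiple of $D$. The resulting family is therefore a DSS of index $\rho$, and its redundancy is at most
\begin{align*}
&\sqrt{n\mu}\,\bigl(1+O(E/\mu)\bigr)+2\sqrt n/\mu\\
&\qquad=L_q(n,\rho)\bigl(1+O(\rho^{-2/3}\log^4\rho)\bigr).
\end{align*}
Here we also used $n/(n-1)=1+O(1/\rho)$.

If $1\le\rho<\rho_0$ and $n\ge\rho_0/\delta_0$, then $r_q(n,\rho)\le r_q(n,\rho_0)=O(\sqrt n)$. Increasing $C$ covers these cases as well.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

For every fixed alphabet size $q$ and fixed relative index in $(0,1-\frac1q)$, we located the optimal redundancy of a DSS to within $O(n^{1/3}\log^4n)$ and gave a deterministic linear-time construction of that quality. The same construction, followed by a small repair, approaches Levenshtein's bound with relative error $O(\rho^{-2/3}\log^4(2\rho))$ at smaller indices. The constant-rate DSSes can replace the random ones in the self-synchronizing codes and phase detection sequences of \cite{TF}. Since \eqref{eq:core} controls each $C_t$ separately, they also give a guarantee when a window overlaps only one frame and is otherwise filled with arbitrary symbols.

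Our estimates are asymptotic. The constants depend on $q$ and deteriorate as the relative index approaches $1-\frac1q$, and we have not optimized the logarithmic factor, so we claim no advantage at practical lengths. Nor do we prove that the exponent $\frac13$ is best possible. It arises from balancing $n/N$ against $\sqrt N$, which is a feature of our construction. It would be interesting to know whether, at constant relative index, the excess over Levenshtein's bound is at most $n^{o(1)}$ for all large $n$.

\end{document}
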